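# EXACT NEYMAN-ORTHOGONALITY FROM FINITELY MANY ALTERNATIVE OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score can be made Neyman-orthogonal to order $q$ by regressing it on $k_q$ normalized derivatives of the likelihood. This is a population regression, and running it on simulated outcomes can destroy even first-order orthogonality. We ask how many outcomes the regression really needs. If the observed outcome is included among the simulated ones, its residual is exactly orthogonal to order $q$ for any number of draws, and is informative from $k_q+1$ draws on. A second construction needs only $k_q$ draws, and with one more it covers latent-variable models whose likelihood cannot be evaluated. No general simulation method can use fewer than $k_q$. Particular models can do much better. In the CES model of team production, two well-chosen alternatives remove the fixed effects altogether. They yield a logit, tests that are exact in finite samples, and every moment that is orthogonal to all orders.

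## 1 Introduction

When nuisance parameters are poorly estimated, it helps to use an estimating equation whose mean reacts to them only at a high order (Mackey, Syrgkanis and Zadik, 2018). Bonhomme, Jochmans and Weidner (2024), henceforth BJW, construct such equations in likelihood models. Like Waterman and Lindsay (1996), they project the score on the Bhattacharyya basis of order $q$ and keep the residual. With $N$ units of bounded size, root-$N$ inference then only requires preliminary estimates that converge faster than $N^{-1/(2q+2)}$.

The projection involves integrals over all possible outcomes, separately for each unit. When these have no closed form, BJW (Remark 1) suggest running the regression on $S$ simulated outcomes, and they leave open the effect of a finite $S$. The method of simulated moments works with a fixed number of draws because simulation error enters linearly (McFadden, 1989). Here it enters through a matrix inverse, and it brings back a bias that is linear in the preliminary error.

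We ask whether approximation is needed at all. *Can exact orthogonality be obtained by comparing the observed outcome with finitely many alternatives, and if so, with how many?*

Let $k_q$ be the number of basis functions, so that $k_q=q$ for a scalar nuisance parameter. We first show that it is enough to add the observed outcome, and a constant, to the simulated regression. The residual at the observed outcome is then exactly orthogonal to order $q$, whatever $S$ is. It is efficient among rules that do not use normalizing constants, and with $S=k_q+1$ it supports root-$N$ inference under BJW's rate condition. A second construction works with $S=k_q$, and a variant of it does not use the likelihood of the observed data. We then show that $k_q$ is a sharp threshold. Below it, there are models in which no simulation-based estimator is root-$N$ consistent under BJW's rate condition. For a scalar nuisance parameter, each draw thus buys exactly one order.

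We next turn to BJW's application, a constant-elasticity-of-substitution (CES) model of team production. Nonlinear regressions of this kind generally lack a low-dimensional sufficient statistic for the fixed effects. Nevertheless, two alternative outcomes turn the data on a team into a fair coin, whatever the fixed effects are. Inference based on these coins is exact and needs no preliminary estimates. The same two alternatives generate all fixed-effect-free moments of the model, including the limit of BJW's scores as $q\to\infty$.

The idea of hiding an observation among sampled alternatives is due to McFadden (1978), who used it to reduce the choice set of a logit model. Exchangeability plays a similar role in the Monte Carlo tests of Besag and Clifford (1989). Our second construction rests on an identity for random determinants (van der Vaart, 1965), which Dereziński, Warmuth and Hsu (2022) use to obtain unbiased regression coefficients. Bonhomme, Jochmans, Newey and Weidner (2026) and Chetverikov, Sørensen and Tsyvinski (2026) construct higher-order orthogonal moments without a likelihood, at the cost of additional nuisance parameters. We need none, and use one observed outcome per unit. Bonhomme (2012) and Bonhomme, Jochmans and Weidner (2026) describe fixed-effect-free moments through a projection that is infinite-dimensional in general. For the CES model we give these moments explicitly.

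## 2 Problem statement and motivation

### 2.1 Setup

The outcome of unit $i=1,\dots,N$ has density $\ell(y\mid x_i;\theta_0,\eta_{i0})$, whose support does not depend on the parameters. We condition on the covariates throughout, and drop $i$ and $x_i$ when discussing one unit.

Fix a *center* $(\bar\theta,\bar\eta)$, typically a preliminary estimate, and let $P$ be the distribution of the outcome $Y$ at the center. Let $u$ be the score for $\theta$ there. Let $w_q$ collect the distinct derivatives of $\ell$ with respect to $\eta$ of orders $1$ to $q$, divided by $\ell$. If $\eta\in\mathbb R^d$, its dimension is
$$k_q=\binom{d+q}{q}-1 .$$
We assume that $u$ and $w_q$ have mean zero and finite variance under $P$, and write $W_q=(1,w_q^\top)^\top$ and $\Sigma=\mathbb E_P[w_qw_q^\top]$. BJW's score $u_q^*$ is the residual from the population regression of $u$ on $W_q$. Its variance, $\mathcal I_q$, is the information that survives orthogonalization.

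A *simulated moment* $\psi$ is a function of $Y$ and of auxiliary random variables, whose distribution given $Y$ is chosen by the researcher. Expectations integrate over both.

**Definition 1.** A square-integrable simulated moment is *orthogonal to order $q$* if $\mathbb E_P[W_q(Y)\psi^\top]=0$.

Let $L$ be the likelihood ratio of the true distribution of $Y$ to $P$. A scalar $\psi$ that satisfies Definition 1 has true mean bounded by
$$|\mathbb E[\psi]|=|\mathbb E_P[\psi L]|\le \|\psi\|\,\min_a\|L-a^\top W_q\|, \tag{2.1}$$
with $L^2$ norms taken under $P$. If $\bar\theta=\theta_0$ and the likelihood is smooth, the right-hand side is $O(|\bar\eta-\eta_0|^{q+1})$ by Taylor's theorem. When differentiation under the integral is allowed, this is equivalent to the first $q$ derivatives of $\psi$ in $\bar\eta$ having mean zero, which is the definition BJW use.

### 2.2 The simulated regression and its limitations

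BJW's suggestion is to draw $Y^{(1)},\dots,Y^{(S)}$ independently from $P$, compute the coefficient $\widehat A$ from regressing $u$ on $w_q$ in these draws, and use $\widehat u=u(Y)-\widehat A^\top w_q(Y)$.

Take $\theta$ scalar, the outcome space finite, and $\Sigma$ invertible, and let $A$ be the population coefficient. Then $\mathbb E_P[w_q\widehat u]=-\Sigma\,\mathbb E[\widehat A-A]$. Expanding the inverse of the simulated Gram matrix around $\Sigma^{-1}$ gives
$$\mathbb E_P[w_q\widehat u]=\frac1S\,\mathbb E_P\big[w_q\,(w_q^\top\Sigma^{-1}w_q)\,u_q^*\big]+O(S^{-3/2}). \tag{2.2}$$
Samples whose Gram matrix is far from $\Sigma$ do not affect this expansion. Their probability is exponentially small, and the Moore–Penrose coefficient is at most $O(S)$.

**Example: panel logit.** Let $T=2$, let the covariate equal $0$ and then $1$, and take $q=1$. Let $\nu_t$ be the variance of the outcome in period $t$, whose fourth cumulant is $\nu_t(1-6\nu_t)$. The leading term in (2.2) is
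$$\frac{6\nu_1\nu_2(\nu_1-\nu_2)}{S(\nu_1+\nu_2)^2},$$
which is non-zero unless $\nu_1=\nu_2$.

Preliminary errors of size $\delta$ can therefore cause a bias of order $\delta/S$. To make it negligible, $S$ must grow faster than $\sqrt N\delta$. Under BJW's rate condition this quantity can be nearly as large as $N^{q/(2q+2)}$.

## 3 Achieving orthogonality with finitely many draws

### 3.1 Main result

Set $Y^{(0)}=Y$, and call $Y^{(0)},\dots,Y^{(S)}$ the *pool*. Regress $u(Y^{(s)})$ on $W_q(Y^{(s)})$ by least squares over $s=0,\dots,S$. The residuals $r_0,\dots,r_S$ are well defined even if the regressors are collinear. Our moment is the residual at the observed outcome, $r=r_0$, and we write
$$\mathcal I_{q,S}=\mathbb E_P[rr^\top].$$

For a function $\rho$ of the outcome with values in $[1,2]$, consider the *reweighted model* with density proportional to $\rho(y)\ell(y\mid\theta,\eta)$. Let $P_\rho$ be its distribution at the center. By Leibniz's rule, reweighting leaves the span of $W_q$ unchanged and shifts $u$ by a constant. Hence $r$ is the same function of the pool in all these models, and it can be computed from an unnormalized likelihood.

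All proofs are in the Appendix.

**Theorem 1.**

*(i) Suppose that the pool is exchangeable when $Y\sim P$. Then, for every $S$, the moment $r$ is orthogonal to order $q$, and $\mathbb E_P[r\,u(Y)^\top]=\mathcal I_{q,S}$.*

*For the next two parts, let the draws be i.i.d. from $P$ and independent of $Y$.*

*(ii) The matrices $\mathcal I_{q,S}$ increase to $\mathcal I_q$ as $S\to\infty$, and have the same rank as $\mathcal I_q$ for all $S\ge k_q+1$. If $u$ and $w_q$ have finite fourth moments, then $\mathcal I_q-\mathcal I_{q,S}=O(1/S)$.*

*(iii) Let $\psi$ be a square-integrable scalar function of the pool. Suppose that $\psi W_q(Y^{(0)})$ has mean zero whenever the pool is i.i.d. from some $P_\rho$. Then*
$$\mathbb E_P[\psi u]\,\mathbb E_P[\psi u]^\top\preceq \mathbb E_P[\psi^2]\;\mathcal I_{q,S}.$$

### 3.2 Intuition and discussion

Least-squares residuals are orthogonal to the regressors in every sample. At the center, the observed outcome is statistically indistinguishable from the draws. Orthogonality on average over the pool therefore becomes orthogonality in expectation at the observed outcome. Leaving that outcome out of the regression breaks the symmetry, and this is the source of (2.2).

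Simulation thus costs information but does not lower the order of the bias. For example, suppose that $u_q^*$ is independent of $w_q$ and the regressors have full column rank almost surely. Counting degrees of freedom gives
$$\mathcal I_{q,S}=\frac{S-k_q}{S+1}\,\mathcal I_q .$$
Part (iii) shows that no rule that is valid across reweighted models retains more information than $r$.

Part (i) does not require exact sampling from $P$. Following Besag and Clifford (1989), start a $P$-reversible Markov chain at $Y$ and run it for a fixed number of steps. From the point reached, run $S$ independent chains of the same length. Together with $Y$, their endpoints form an exchangeable pool. Orthogonality is then exact whether or not the chain has mixed.

**Remark 1 (Average effects).** To estimate an average of $h(\eta_{i0})$, one needs $\mathbb E_P[W_q\psi]=b$, where $b$ stacks $h$ and its derivatives up to order $q$ at $\bar\eta$. Take i.i.d. draws, with $\Sigma$ invertible and $S\ge k_q$. Let $G=\sum_{s=0}^SW_q(Y^{(s)})W_q(Y^{(s)})^\top$, and choose $\lambda>0$ such that $G\succeq\lambda I$ has positive probability under $P$. Independently, generate fully simulated pools until one satisfies this inequality, and let $\tau$ be their number. Set
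$$\psi=\tau\,(S+1)\,\mathbf 1\{G\succeq\lambda I\}\,W_q(Y)^\top G^{-1}b .$$
By exchangeability, $\mathbb E_P[W_q\psi]=\mathbb E[\tau]\,P(G\succeq\lambda I)\,b=b$, and $\mathbb E_P[\psi^2]\le\mathbb E[\tau^2](S+1)|b|^2/\lambda$. The number of draws is now random, with a finite mean. The use of $\tau$ is the inverse sampling of Haldane (1945).

### 3.3 Models without a tractable likelihood

Our second construction leaves the observed outcome out of the regression and clears the denominator instead.

Let $f$ be a scalar function and $g$ a $K$-vector of functions of the outcome. Let $(Y^{(s)},\widetilde w^{(s)})$, $s=1,\dots,S$, be i.i.d. and independent of $Y$, with $Y^{(s)}\sim P$ and $\widetilde w^{(s)}\in\mathbb R^K$. Assume that $f$, $g$, and their products with $\widetilde w^{(s)}$ are square-integrable. Define
$$M=\mathbb E[g(Y^{(s)})\widetilde w^{(s)\top}],\qquad a^\top=\mathbb E[f(Y^{(s)})\widetilde w^{(s)\top}],$$
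and
$$\psi=\det\begin{pmatrix}\sum_{s=1}^S g(Y^{(s)})\widetilde w^{(s)\top}& g(Y)\\[2pt] \sum_{s=1}^S f(Y^{(s)})\widetilde w^{(s)\top}& f(Y)\end{pmatrix}. \tag{3.1}$$

**Theorem 2.** *If $M$ is invertible and $S\ge K$, then $\psi$ is square-integrable under $P$, and*
$$\mathbb E[\psi\mid Y]=\frac{S!}{(S-K)!}\,\det(M)\,\big(f(Y)-a^\top M^{-1}g(Y)\big).$$

The theorem has two uses. First, let $f$ be a component of $u$, and let $g=w_q$ and $\widetilde w^{(s)}=w_q(Y^{(s)})$. Then (3.1) is BJW's simulated moment multiplied by the determinant of the simulated Gram matrix. Given $Y$, its mean is a positive constant times the corresponding component of $u_q^*$. So $S=k_q$ draws suffice for exact orthogonality.

Second, suppose that the outcome is a function, not depending on $\eta$, of a latent vector $V$ with a tractable density. In a dynamic probit model with serially correlated errors, for example, $V$ collects the sums $\eta+\varepsilon_t$. Let $\widetilde w$ be the analogue of $W_q$ for the density of $V$. Differentiating under the integral gives $\mathbb E[\widetilde w^{(s)}\mid Y^{(s)}]=W_q(Y^{(s)})$. For any statistics $f$ and $g$ with $M$ invertible, it follows that
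$$\mathbb E_P\big[(f-a^\top M^{-1}g)W_q^\top\big]=a^\top-a^\top M^{-1}M=0 .$$
Hence $k_q+1$ draws give exact orthogonality without any evaluation of the likelihood of $Y$. The moment is informative when $f-a^\top M^{-1}g$ is correlated with the score.

### 3.4 The minimal number of draws

We now show that $k_q$ cannot be reduced. Fix $d$ and $q$, and write $k=k_q$. Let $\xi_1(\eta),\dots,\xi_k(\eta)$ be the monomials in $\eta$ of degrees $1$ to $q$, and let $\xi_0=-\sum_{j\ge1}\xi_j$. The outcome is a pair $(j,b)\in\{0,\dots,k\}\times\{-1,1\}$, with
$$\ell_i(j,b\mid\theta,\eta)=\frac{p_{ij}}2\Big(1+b\,\big(\theta+\xi_j(\eta)\big)\Big). \tag{3.2}$$
The vector $p_i$ lies in the set $\mathcal P$ of probability vectors with all entries at least $1/(2k+2)$. We take $0\le\theta_0\le1/4$. The preliminary estimates are $\bar\eta_i=0$, and $|\eta_{i0}|_\infty\le\delta\le1/(4k)$.

The vector $p_i$ represents the part of the model that is available only through the simulator. If it were known, $b/p_{ij}$ would be unbiased for $(k+1)\theta_0$. The scores and the Bhattacharyya functions do not depend on it.

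An *estimator with $S$ draws* is any randomized rule that uses the observed outcomes, the form of (3.2), and at most $S$ draws from each $\ell_i$, but not the values of the $p_i$. The draws may be made at adaptively chosen parameter values. The proposal in Subsection 2.2 and the moments in Theorems 1 and 2 all lead to rules of this kind.

**Theorem 3.** *In model (3.2):*

*(i) If $S\ge k_q$, some estimator with $S$ draws has error $O_P(N^{-1/2})$, uniformly over $\theta_0$, the $p_i$ and the $\eta_{i0}$.*

*(ii) If $S<k_q$, there is a constant $\kappa=\kappa(d,q)>0$ such that, for all $N$ and $\delta$, every estimator with $S$ draws satisfies*
$$\sup_{\theta_0,\,(p_i),\,(\eta_{i0})}\Pr\big(|\widehat\theta-\theta_0|\ge\kappa\delta^q\big)\ge\tfrac12 .$$

For instance, $\delta=N^{-1/(2q+1)}$ meets BJW's rate condition for order $q$, while $\sqrt N\delta^q\to\infty$. With $k_q-1$ draws per unit, root-$N$ consistency is then impossible.

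## 4 Application to team production

The number $k_q$ grows without bound in $q$. However, Theorem 3 concerns methods that know the model only through draws and scores. When its structure is known, the alternatives can be placed deliberately.

### 4.1 Gaussian regression

Let $Y\sim\mathcal N(m(\eta),\Omega)$, where $\theta$ is held fixed and $\Omega$ is positive definite and free of $\eta$. Suppose that there are distinct vectors $t_0,\dots,t_S$ and non-zero numbers $\omega_0,\dots,\omega_S$ such that
$$\sum_{s=0}^S\omega_s\exp\big(t_s^\top m(\eta)\big)=0\qquad\text{for all }\eta. \tag{4.1}$$
Define
$$\pi_s(y)=\frac{|\omega_s|\exp(t_s^\top y)}{\sum_{l=0}^S|\omega_l|\exp\!\big(t_l^\top y+\tfrac12(t_l-t_s)^\top\Omega(t_l-t_s)\big)} .$$
These numbers would sum to one without the quadratic terms, so they sum to at most one.

Given $Y$, draw the label $J=s$ with probability $\pi_s(Y)$, and set
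$$C=Y-\Omega t_J,\qquad B=\operatorname{sign}(\omega_J).$$
With the remaining probability, set $B=0$ and $C=0$. When $B\ne0$, the pool $\{C+\Omega t_0,\dots,C+\Omega t_S\}$ consists of $Y$ and $S$ alternatives, and $J$ records which member was observed.

**Theorem 4.**

*(i) If $Y\sim\mathcal N(m,\Omega)$ for any vector $m$, then*
$$\Pr(J=s\mid C,\ B\ne0)=\frac{|\omega_s|\exp(t_s^\top m)}{\sum_l|\omega_l|\exp(t_l^\top m)} .$$
*Under (4.1), $B$ is therefore a fair sign given $C$ and $B\ne0$, for every $\eta$.*

*(ii) Conversely, let $m$ be real-analytic on a connected open set. Suppose that distinct points $y^{(0)},\dots,y^{(S)}$ and weights $r_s$, not all zero, satisfy $\sum_sr_sW_q(y^{(s)})=0$ for every $q$. Then an identity of the form (4.1) holds, with at most $S+1$ terms.*

### 4.2 The CES model

BJW group one co-authored article with one sole-authored article by each of its two authors. The three log outputs are independent and normal, with means
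$$m_0=\log\beta+\frac1\gamma\log\frac{\eta_1^\gamma+\eta_2^\gamma}{2},\qquad m_1=\log\eta_1,\qquad m_2=\log\eta_2,$$
and $\Omega=\operatorname{diag}(\sigma^2(2),\sigma^2(1),\sigma^2(1))$. Here $\theta=(\beta,\gamma,\sigma^2(1),\sigma^2(2))$, and we take $\gamma\neq0$ throughout. The means satisfy
$$F(m):=e^{\gamma m_0}-\tfrac12\beta^\gamma e^{\gamma m_1}-\tfrac12\beta^\gamma e^{\gamma m_2}=0 .$$
This is (4.1) with $S=2$ and $t_s=\gamma e_s$, where $e_s$ is a coordinate vector. One alternative would not be enough, since a two-term identity confines $m$ to a plane.

By Theorem 4, if the mean of the co-authored article exceeds its hypothesized value by $\Delta$, then
$$\Pr(B=1\mid C,\ B\ne0)=\frac{1}{1+e^{-\gamma\Delta}} . \tag{4.2}$$
Given $\gamma$ and $\Omega$, the team premium $\log\beta$ is thus the intercept of a logit that contains no fixed effects.

For inference on all of $\theta$, take $N$ triples that share no article; authors may recur. Construct $(B_i,C_i)$ at a hypothesized $\theta$. If the hypothesis is true, then, given all $(|B_i|,C_i)$, the non-zero $B_i$ are independent fair signs. Any statistic can be compared with its distribution under random sign changes. Inverting this test gives a confidence set that is valid for every $N$ and all values of the fixed effects. This matters in BJW's data, where the median author has four articles and preliminary estimates are necessarily noisy.

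The randomization can be averaged out. For any function $\phi$,
$$\mathbb E[B\phi(C)\mid Y]=\sum_{s=0}^2\operatorname{sign}(\omega_s)\,\pi_s(Y)\,\phi(Y-\Omega t_s). \tag{4.3}$$
If $\phi$ is bounded, this is a bounded moment with mean zero for all $\eta$. The fixed-effect-free restriction on $\beta$ in BJW's supplement corresponds to one unbounded choice of $\phi$. The next result shows that there are no other fixed-effect-free moments than (4.3), and that they identify all four parameters.

**Theorem 5.** *In the CES model:*

*(i) Every $\psi\in L^2(P)$ that is orthogonal to all orders has the form (4.3), with $(B,C)$ constructed at $\bar\theta$. In particular, $u_q^*$ converges in $L^2(P)$ to a moment of this form as $q\to\infty$.*

*(ii) Let the data be generated at $\theta_0$. Suppose that $(\log\eta_1,\log\eta_2)$ has a compactly supported distribution under which $|\log\eta_1-\log\eta_2|$ is not constant. If $(B,C)$ is constructed at $\theta$, and $\mathbb E[B\phi(C)]=0$ for all bounded $\phi$, then $\theta=\theta_0$.*

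Theorem 4 applies to other designs as well. A team of $n$ authors with one sole-authored article each satisfies (4.1) with $S=n$. Around an even cycle of co-authorships, the alternating sum of the $e^{\gamma m}$ vanishes, so no sole-authored articles are needed.

## 5 Asymptotic properties

We return to the general model and keep $S$ fixed as $N\to\infty$. Let $r_i$ now denote the pooled residual of unit $i$, computed at the center $(\bar\theta,\bar\eta_i)$ from $S$ i.i.d. draws, and let $\mathcal I_{q,S,i}$ be its variance at that center. Consider the one-step estimator
$$\widehat\theta=\bar\theta+\Big(\sum_{i=1}^Nr_ir_i^\top\Big)^{-1}\sum_{i=1}^Nr_i .$$

**Assumption 1.**

(i) The outcomes are independent across units and independent of the centers. Given the centers, the draws are independent across units and of the outcomes.

(ii) There are constants $\epsilon>0$ and $c<\infty$ such that the following holds for every $i$ and every center within distance $\epsilon$ of $(\theta_0,\eta_{i0})$. We have $\dim\eta_i\le c$ and $\mathbb E_P|u|^8\le c$. On the $\epsilon$-ball around the center, the likelihood ratio to $P$ is $q+1$ times continuously differentiable as a map into $L^2(P)$, with derivatives bounded by $c$.

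(iii) $\sum_i|\bar\eta_i-\eta_{i0}|^{2(q+1)}=o_P(1)$ and $|\bar\theta-\theta_0|=o_P(N^{-q/(2q+2)})$.

(iv) $N^{-1}\sum_i\mathcal I_{q,S,i}$ converges in probability to a positive definite matrix $\mathcal I$.

Part (i) allows units to share fixed effects. Part (ii) is intended for units of bounded size. It requires neither invertibility of $\Sigma$ nor smoothness of the draws in the parameters, so discrete outcomes are covered. The first half of Part (iii) is BJW's rate condition. The second half is met by any root-$N$ consistent method applied to a suitable vanishing fraction of held-out units. It also holds for $\bar\theta=\theta_0$, which gives a score test without a pilot estimator. Part (iv) is the rank condition. By Theorem 1(ii), simulation does not lower the rank of any unit's information once $S\ge k_q+1$.

**Theorem 6.** *Under Assumption 1, $N^{-1}\sum_ir_ir_i^\top\to\mathcal I$ in probability, and*
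$$\sqrt N(\widehat\theta-\theta_0)\overset{d}{\to}\mathcal N(0,\mathcal I^{-1}).$$

## 6 Final remarks

Orthogonality to order $q$ can be obtained exactly from $k_q$ simulated outcomes, and in general from no fewer. The lower bound caps the number of draws for each unit. It does not prevent spending more draws on a subset of the units.

Two questions remain open. The determinant in (3.1) can be noisy, and we have not found the most efficient moment for models without a tractable likelihood. In the CES model, each coin carries information $\gamma^2/4$ about $\log\beta$, by (4.2), which is little when $\gamma$ is small. The averaged moments (4.3) recover all the information that survives orthogonalization to every order. We do not know how much of it an exactly pivotal statistic can retain.

# APPENDIX

## A Proofs

### A.1 Proof of Theorem 1

Write $u_s=u(Y^{(s)})$ and $X_s=W_q(Y^{(s)})$. All expectations are under $P$.

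*Part (i).* In every sample,
$$\sum_s|r_s|^2\le\sum_s|u_s|^2,\qquad\sum_sX_sr_s^\top=0,\qquad\sum_sr_su_s^\top=\sum_sr_sr_s^\top .$$
Permuting the pool permutes the residuals, so the triples $(r_s,u_s,X_s)$ are identically distributed. Take expectations in the three relations and divide by $S+1$.

*Part (ii).* Residuals are linear in $u$, so it suffices to treat a scalar $u$. Dropping redundant regressors and changing basis, we may assume that $\mathbb E[X_sX_s^\top]=I_K$, with $K\le k_q+1$. Let RSS be the residual sum of squares, so that $\mathbb E[\mathrm{RSS}]=(S+1)\mathcal I_{q,S}$.

Take a pool of $S+2$ points. For each $l$, the sum $\sum_{s\ne l}r_s^2$ is at least the RSS of the pool without point $l$. Taking expectations gives $\mathcal I_{q,S+1}\ge\mathcal I_{q,S}$. Evaluating the least-squares criterion at the population coefficient gives $\mathcal I_{q,S}\le\mathcal I_q$. By the strong law, $\mathrm{RSS}/(S+1)\to\mathcal I_q$ almost surely. Fatou's lemma then gives $\mathcal I_{q,S}\to\mathcal I_q$.

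If $\mathcal I_q>0$, the distribution of $(X_s^\top,u_s)$ is not concentrated on a proper subspace. So $K+1$ independent copies are linearly independent with positive probability. On that event $\mathrm{RSS}>0$. Hence $\mathcal I_{q,S}>0$ for $S\ge K$, which proves the claim about ranks.

For the rate, let $\varepsilon_s=u_q^*(Y^{(s)})$. Then $(S+1)(\mathcal I_q-\mathcal I_{q,S})$ is the mean of the explained sum of squares, ESS, in the regression of $\varepsilon_s$ on $X_s$. Let $\mathcal A$ be the event $\sum_{s=0}^SX_sX_s^\top\succeq(S/2)I$. On $\mathcal A$ we have $\mathrm{ESS}\le(2/S)|\sum_sX_s\varepsilon_s|^2$. This has bounded mean, because $\mathbb E[X_s\varepsilon_s]=0$.

Off $\mathcal A$, use $\mathrm{ESS}\le\sum_s\varepsilon_s^2$. The complement of $\mathcal A$ implies $\sum_{s\ge1}X_sX_s^\top\not\succeq(S/2)I$. This last event is independent of $\varepsilon_0$, and has probability at most $4\,\mathbb E|X_1|^4/S$ by Chebyshev's inequality. By symmetry,
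$$\mathbb E[\mathrm{ESS}\,\mathbf 1_{\mathcal A^c}]\le4(S+1)\,\mathcal I_q\,\mathbb E|X_1|^4/S,$$
which is also bounded.

*Part (iii).* We use the completeness argument of Halmos (1946). Let $\psi_s$ be the average of $\psi$ over the orderings of the pool that put $Y^{(s)}$ first. The function $T=\sum_s\psi_sX_s$ is symmetric in the pool. By hypothesis, $\mathbb E[T\prod_s\rho(Y^{(s)})]=0$ for every $\rho$ with values in $[1,2]$.

This expression is a polynomial in $\rho$ that vanishes on a ball in the supremum norm, so it vanishes for all bounded $\rho$. Polarization gives $\mathbb E[T\prod_s\rho_s(Y^{(s)})]=0$ for all bounded $\rho_0,\dots,\rho_S$. Hence $T=0$ almost surely, and so $\sum_s\psi_su_s=\sum_s\psi_sr_s$. Taking expectations yields $\mathbb E[\psi u_0]=\mathbb E[\psi_0r_0]$. The claim follows from the Cauchy–Schwarz inequality and $\mathbb E[\psi_0^2]\le\mathbb E[\psi^2]$. ∎

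### A.2 Proof of Theorem 2

For $l\le K$, column $l$ of the matrix in (3.1) is $\sum_s\widetilde w_l^{(s)}\big(g(Y^{(s)})^\top,f(Y^{(s)})\big)^\top$. Expand the determinant by linearity in these $K$ columns. A term that uses the same draw twice has two proportional columns, and vanishes.

There remain $S!/(S-K)!$ terms, each with independent columns. Each is square-integrable, and its mean given $Y$ is the determinant of the mean columns,
$$\det\begin{pmatrix}M&g(Y)\\a^\top&f(Y)\end{pmatrix}=\det(M)\,\big(f(Y)-a^\top M^{-1}g(Y)\big).$$
∎

### A.3 Proof of Theorem 3

*Part (i).* At the center $(0,0)$ we have $u=b$. The components of $w_q$ are non-zero multiples of $b(\mathbf 1\{j=l\}-\mathbf 1\{j=0\})$, for $l=1,\dots,k$. They are linearly independent, and $b$ is not in their span. So $\det(\Sigma)\,\mathcal I_q$ is positive, and by continuity it is bounded away from zero on $\mathcal P$.

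Let $\psi_i$ be (3.1) with $f=u$, $g=w_q$ and $\widetilde w^{(s)}=w_q(Y^{(s)})$. It is bounded. By Theorem 2, $\mathbb E[\psi_i\mid Y_i]=\kappa_iu_q^*(Y_i)$, with $\kappa_i=\det(\Sigma)\,S!/(S-k)!$.

The true likelihood ratio is $1+\theta_0b+b\,\xi_j(\eta_{i0})$, and its last term lies in the span of $w_q$. Moreover, $u_q^*$ is odd in $b$. Hence $\mathbb E[\psi_i]=\theta_0\kappa_i\mathcal I_{q,i}$ and $\mathbb E[\psi_ib_i]=\kappa_i\mathcal I_{q,i}$. By Chebyshev's inequality, the estimator $\sum_i\psi_i/\sum_i\psi_ib_i$ has error $O_P(N^{-1/2})$, uniformly.

*Part (ii).* We may take $S=k-1$. A draw from $\ell_i$ at any parameter value consists of an index $j\sim p_i$ and a sign whose distribution given $j$ is known. So the estimator is a randomized function of the observed outcomes and of $S$ independent indices $j_1,\dots,j_S\sim p_i$ for each unit. We construct two priors under which these data have the same distribution.

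Let $p$ be uniform on $\mathcal P$. Let $\mathcal H$ be the space of homogeneous polynomials of degree $k$ in $p_0,\dots,p_k$, with inner product $\mathbb E[h(p)h'(p)]$. This is non-degenerate, because the cone generated by $\mathcal P$ has non-empty interior. Let $\mathcal H_j$ be the subspace of multiples of $p_j$.

A polynomial in every $\mathcal H_j$ is divisible by $p_0\cdots p_k$, which has degree $k+1$. Thus $\bigcap_j\mathcal H_j=\{0\}$, and so $\sum_j\mathcal H_j^\perp=\mathcal H$. Since $(\sum_jp_j)^k=1$ on $\mathcal P$, there are $h_j\in\mathcal H_j^\perp$ with $\sum_jh_j=1$ on $\mathcal P$.

The functions $1,\xi_1,\dots,\xi_k$ are linearly independent. We can therefore choose $k+1$ points of $[-1,1]^d$ whose images under $(\xi_1,\dots,\xi_k)$ are affinely independent. Multiply these points by $\delta$, and let $\bar\xi_j$ be the mean of $\xi_j$ under equal weights on them. Each $\xi_j$ with $j\ge1$ is homogeneous of degree at most $q$. So there is $\kappa'=\kappa'(d,q)>0$ such that every vector within sup-distance $\kappa'\delta^q$ of $(\bar\xi_1,\dots,\bar\xi_k)$ is the mean under some probability weights on the same points. These weights depend affinely on the vector.

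Let $\theta_0\in\{0,2\kappa\delta^q\}$. The $h_j$ are bounded on $\mathcal P$. For small $\kappa$ we can therefore choose the distribution of $\eta$ given $p$, supported on these points, such that
$$\mathbb E[\xi_j(\eta)\mid p]=\bar\xi_j+\theta_0\big((k+1)h_j(p)-1\big),\qquad j=1,\dots,k .$$
Both sides sum to zero over $j=0,\dots,k$, so the equality also holds for $j=0$. The probability of observing $(j,b,j_1,\dots,j_S)$ is then
$$\tfrac12\,\mathbb E\Big[p_jp_{j_1}\cdots p_{j_S}\Big(1+b\,\bar\xi_j+b\,\theta_0(k+1)h_j(p)\Big)\Big].$$
The monomial $p_jp_{j_1}\cdots p_{j_S}$ belongs to $\mathcal H_j$, so the term in $\theta_0$ vanishes.

Draw $(p_i,\eta_{i0})$ in this way, independently across units. The data then have the same distribution under both values of $\theta_0$. The events $|\widehat\theta|<\kappa\delta^q$ and $|\widehat\theta-2\kappa\delta^q|<\kappa\delta^q$ are disjoint, so one of them has probability at most $1/2$. The supremum in the theorem is at least the average over the corresponding prior. ∎

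### A.4 Proof of Theorem 4

*Part (i).* Let $\varphi_m$ be the $\mathcal N(m,\Omega)$ density, and define
$$\alpha_s(c)=\exp\big(t_s^\top c+\tfrac12t_s^\top\Omega t_s\big),\qquad D(c)=\sum_l|\omega_l|\,\alpha_l(c).$$
Expanding the quadratic forms gives
$$\varphi_m(c+\Omega t_s)=\frac{\varphi_m(c)\,e^{t_s^\top m}}{\alpha_s(c)},\qquad\pi_s(c+\Omega t_s)=\frac{|\omega_s|\,\alpha_s(c)}{D(c)} . \tag{A.1}$$
The density of $(J,C)$ at $(s,c)$ is the product of these two expressions, namely $|\omega_s|e^{t_s^\top m}\,\varphi_m(c)/D(c)$. It factors into a function of $s$ and a function of $c$, which gives the formula. Under (4.1), the labels with $\omega_s>0$ and those with $\omega_s<0$ have the same total probability.

*Part (ii).* The function $\eta\mapsto\sum_sr_s\,\ell(y^{(s)}\mid\eta)/\ell(y^{(s)}\mid\bar\eta)$ is real-analytic, and its Taylor series at $\bar\eta$ is zero. So it vanishes identically. Dividing by $\exp(-m(\eta)^\top\Omega^{-1}m(\eta)/2)$ gives (4.1), with $t_s=\Omega^{-1}y^{(s)}$ and $\omega_s$ a positive multiple of $r_s$. Terms with $r_s=0$ are dropped. ∎

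### A.5 Proof of Theorem 5

*Part (i).* Write $P=\mathcal N(\bar m,\Omega)$. We use the following theorem of Bargmann (1961). For $\psi\in L^2(P)$, the function $\Psi(m)=\int\psi\,\varphi_m$ extends to an entire function on $\mathbb C^3$. The map $\psi\mapsto\Psi$ is an isometry from complex $L^2(P)$ onto the space $\mathcal F$ of entire functions that are square-integrable for the probability density proportional to $\exp(-\sum_s|z_s-\bar m_s|^2/\Omega_{ss})$. Division problems in this space go back to Newman and Shapiro (1966); we prove the case we need directly.

*Step 1: $\Psi/F$ is entire.* The set $\mathcal V=\{z\in\mathbb C^3:F(z)=0\}$ is a complex manifold, because $\nabla F$ never vanishes. After an affine change of coordinates it equals $\mathbb C\times\{(a,b):e^a+e^b=1\}$. The second factor is a covering space of $\mathbb C\setminus\{0,1\}$ under $(a,b)\mapsto e^a$. A loop around $0$ adds $2\pi i$ to $a$, and a loop around $1$ adds $2\pi i$ to $b$. These loops connect all points of a fiber, so $\mathcal V$ is connected.

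Orthogonality to all orders says that the Taylor series of $\Psi(m(\eta))$ at $\bar\eta$ is zero. Near $\bar m$, the set $\mathcal V$ is the graph of a holomorphic function of $(z_1,z_2)$. Hence $\Psi$ vanishes on an open subset of $\mathcal V$, and so on all of $\mathcal V$. Since $\nabla F\ne0$, the ratio $H=\Psi/F$ is entire.

*Step 2: $H_s(z)=e^{\gamma z_s}H(z)$ belongs to $\mathcal F$ for $s=0,1,2$.* Hold the other two coordinates fixed. Then
$$\Psi=\omega_s\,(1-\lambda e^{-\gamma z_s})\,H_s$$
for some $\lambda\in\mathbb C$. The factor $1-\lambda e^{-\gamma z_s}$ is either identically one, or has zeros spaced $2\pi/|\gamma|$ apart. Outside the discs of radius $1/|\gamma|$ around these zeros, its modulus is bounded below by an absolute constant. There, $|H_s|$ is at most a constant times $|\Psi|$.

Now consider a zero $z^*$. As a function of $z_s$, the Gaussian weight is $\exp(-|z_s-z^*|^2/\Omega_{ss})$ times the squared modulus of an entire function. Circle averages of the squared modulus of an entire function increase with the radius. So the weighted integral of $|H_s|^2$ over the disc is at most $\exp(4/(\gamma^2\Omega_{ss}))$ times its weighted integral over the annulus $1/|\gamma|<|z_s-z^*|<2/|\gamma|$.

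These annuli are disjoint and lie outside all the discs. Hence the weighted integral of $|H_s|^2$ over $z_s$ is at most a constant times that of $|\Psi|^2$. The constant does not depend on $\lambda$, and integrating over the other coordinates proves the claim.

*Step 3: conclusion.* By Step 2, $H_s$ is the transform of some $\psi_s\in L^2(P)$, which is real because $H_s$ is real on $\mathbb R^3$. Since $\sum_s\omega_sH_s=\Psi$, we have $\psi=\sum_s\omega_s\psi_s$.

Let $h_s(c)=\psi_s(c+\Omega t_s)/\alpha_s(c)$. By (A.1), for all real $m$,
$$\int h_s\,\varphi_m=e^{-\gamma m_s}H_s(m)=H(m),$$
and the integral converges absolutely. The normal location family is complete, so $h_0=h_1=h_2=h$ almost everywhere. Take $\phi=Dh$. By (A.1), term $s$ in (4.3) equals $\omega_s\psi_s(Y)$. So (4.3) equals $\psi$.

Finally, the $u_q^*$ are residuals from projections on increasing subspaces. They converge in $L^2(P)$, and the limit is orthogonal to every $W_q$.

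*Part (ii).* Let $Q$ be the distribution of the true mean vector, and $\mathcal K$ its compact support. Let $\Omega_0$ be the true variance, and put $\Gamma=\Omega_0-\Omega$. Since $Y$ has all exponential moments, dominated convergence extends the hypothesis to $\phi(c)=D(c)e^{v^\top c}$, for any $v\in\mathbb R^3$. By (4.3), (A.1) and the normal moment generating function,
$$0=\mathbb E[B\phi(C)]=e^{v^\top\Omega_0v/2}\sum_{s=0}^2\omega_s\,e^{t_s^\top\Gamma t_s/2}\int e^{t_s^\top m}\,e^{v^\top(m+\Gamma t_s)}\,dQ(m). \tag{A.2}$$
We have $\omega_0>0$ and $\omega_1,\omega_2<0$. By uniqueness of Laplace transforms, a positive measure with support $\mathcal K+\Gamma t_0$ is then the sum of positive measures with supports $\mathcal K+\Gamma t_1$ and $\mathcal K+\Gamma t_2$. Thus $\mathcal K+\Gamma(t_s-t_0)\subseteq\mathcal K$ for $s=1,2$. A non-empty compact set contains no non-trivial translate of itself, so $\Gamma(e_s-e_0)=0$. As $\Gamma$ is diagonal, $\Gamma=0$.

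Now (A.2) gives $F(m)=0$ on $\mathcal K$. With $x=|m_1-m_2|/2$, this says that
$$m_0-\frac{m_1+m_2}2=\log\beta+\frac1\gamma\log\cosh(\gamma x).$$
The same equation holds at $(\beta_0,\gamma_0)$. The difference between the two right-hand sides has derivative $\tanh(\gamma x)-\tanh(\gamma_0x)$. If $\gamma\ne\gamma_0$, it is strictly monotone on $[0,\infty)$ and cannot vanish at two values of $x$. So $\gamma=\gamma_0$, and then $\beta=\beta_0$. ∎

### A.6 Proof of Theorem 6

Condition on the centers. Passing to subsequences along which the convergences in Assumption 1(iii) and (iv) hold almost surely, we may treat the centers as non-random. Let $\Delta=\theta_0-\bar\theta$, $\delta_i=|\bar\eta_i-\eta_{i0}|$, and $\bar\delta=N^{-1}\sum_i\delta_i$. Then $\max_i\delta_i\to0$, and $\bar\delta=o(N^{-1/(2q+2)})$ by Jensen's inequality. Together with the Cauchy–Schwarz inequality, this gives
$$N^{-1/2}\sum_i\delta_i^{q+1}\to0,\qquad\sqrt N\,|\Delta|\,(\bar\delta+|\Delta|)\to0. \tag{A.3}$$

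Let $L_i$ be the true likelihood ratio of unit $i$. Expand it to order $q$ in $\eta$ at $\bar\theta$, and to first order in $\theta$. By Assumption 1(ii),
$$L_i=a_i^\top W_q+u^\top\Delta+R_i,\qquad\|R_i\|=O\big(\delta_i^{q+1}+|\Delta|\delta_i+|\Delta|^2\big),$$
for some vector $a_i$. Also $\|L_i-1\|=O(\delta_i+|\Delta|)$. Both bounds are uniform in $i$.

Since $|r_i|^2\le\sum_s|u(Y_i^{(s)})|^2$ and $S$ is fixed, the eighth moments of $r_i$ at the center are bounded. Theorem 1(i) and the Cauchy–Schwarz inequality then give, under the true distribution,
$$\mathbb E[r_i]=\mathcal I_{q,S,i}\,\Delta+O(\|R_i\|),\qquad\mathbb E[r_ir_i^\top]=\mathcal I_{q,S,i}+O(\delta_i+|\Delta|),\qquad\mathbb E|r_i|^4=O(1).$$

Let $\mathcal I_N=N^{-1}\sum_i\mathcal I_{q,S,i}$ and $\widehat{\mathcal I}=N^{-1}\sum_ir_ir_i^\top$. By Chebyshev's inequality,
$$\widehat{\mathcal I}-\mathcal I_N=O_P\big(\bar\delta+|\Delta|+N^{-1/2}\big),$$
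which proves the first claim. Next, using (A.3),
$$\widehat{\mathcal I}\,\sqrt N(\widehat\theta-\theta_0)=\frac1{\sqrt N}\sum_i\big(r_i-\mathbb E[r_i]\big)+\sqrt N\,(\mathcal I_N-\widehat{\mathcal I})\Delta+o(1).$$
The second term is $o_P(1)$, again by (A.3). The first converges in distribution to $\mathcal N(0,\mathcal I)$ by Lyapunov's theorem. Slutsky's theorem completes the proof. ∎
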